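# Memory Limits of Deterministic Principal Component Analysis on Adversarial Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming principal component analysis (**PCA**) aims to extract the leading direction of data in $\mathbb R^d$ without storing the covariance matrix. On adversarial streams, nearly linear memory suffices once the ratio $R$ of the two largest eigenvalues is of order $\log^2 d$. That guarantee uses randomness, whereas the standard deterministic method stores about $d^2/R$ numbers. This paper proves that the difference is inherent. For $R$ up to order $d^{1/3}/\log^2 d$, every deterministic one-pass algorithm needs $\Omega(d^2/(R^{3/2}\log^3 d))$ bits to reach constant accuracy. A polynomial spectral ratio is therefore necessary for any polynomial saving in memory. The bound also holds in the sequential broadcast model, where a new protocol attains it up to logarithmic factors. When no spectral gap is promised, the memory required for an $R$-approximation is of order $d^2/R$. The main proof plants a common direction in many Gaussian blocks without changing any memory state, and shows that the corrections this requires do not create a second large eigenvalue.

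## 1 Introduction

Many learning systems must summarize a data stream whose order they do not control. PCA is the basic example. Storing the covariance matrix takes $d^2$ numbers, although the desired direction takes only $d$. The problem should become easier when the top eigenvalue exceeds the second by a large ratio $R$. Price and Xun [1] asked whether this ratio has to be polynomial in $d$ before nearly linear memory becomes possible.

Two families of algorithms give very different answers. Oja's iteration [2] starts from a random vector. Price and Xun showed that a variant of it succeeds on every stream of $n$ rows, in nearly linear memory, when $R\gtrsim\log n\log d$. Kacham and Woodruff [3] reduced the requirement to $R\gtrsim\log^2d$. These guarantees assume that the stream is independent of the algorithm's random choices. Frequent Directions [4, 5] is deterministic, so it remains valid when the data react to the learner's internal state. However, it stores about $d^2/R$ numbers. To our knowledge, the question of Price and Xun has remained open for deterministic algorithms.

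Earlier lower bounds do not decide it. The bound $\Omega(d^2/R^2)$ of [1] applies only to mergeable summaries, and their bound $\Omega(d^2/R^3)$ applies only at error of order $1/R^2$. The bounds of Woodruff [6] and of Kamath, Price and Woodruff [7] concern Frobenius error. So does the deterministic communication bound of Huang, Lin, Zhang and Zhang [8] for covariance sketches.

The main obstacle is the spectral promise itself. A deterministic algorithm maps many blocks of rows to the same state, and an adversary can select among them blocks that share a direction. This selection may also create other large eigenvalues, after which the algorithm is excused from answering. A lower bound must therefore control the second eigenvalue of an input chosen from arbitrary sets defined by the algorithm.

This paper provides that control and shows that deterministic algorithms do need a polynomial ratio. Section 2 defines the tasks and models. Section 3 first treats the task without a spectral promise, then proves the lower bound of order $d^2/R^{3/2}$ under the promise, and finally gives a matching broadcast protocol.

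## 2 Principle of Memory-Limited Principal Component Analysis

### 2.1 Sketching and iterative foundations

An input consists of at most $d^{10}$ rows $x\in\mathbb Z^d$, not all zero, with entries of magnitude at most $d^{10}$. Let $A=\sum xx^T$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and top unit eigenvector $v_1$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. The letters $c,C$ denote positive universal constants, and $d$ is sufficiently large. For $R\ge2$ there are two tasks.

- **Gapped PCA.** Under the promise $\lambda_1\ge R\lambda_2$, output a unit vector $\hat u$ with $\langle\hat u,v_1\rangle^2\ge1/2$.
- **Gap-free PCA.** On every input, output a unit vector $\hat u$ with $\hat u^TA\hat u\ge\lambda_1/R$.

For $R\ge C\log^2d$, the randomized algorithm of [1] solves gapped PCA with high probability using $O(d\log^2d)$ bits.

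Frequent Directions with $\ell$ stored rows maintains a matrix $\hat A$ satisfying [4, 5]
$$0\preceq A-\hat A\preceq(\operatorname{tr}A/\ell)\,I.\tag{1}$$
Take $\ell=\lceil8(1+d/R)\rceil$. If $\operatorname{tr}A\le(1+d/R)\lambda_1$, the top eigenvector of $\hat A$ has Rayleigh quotient at least $7\lambda_1/8$. This covers every gapped input and solves gapped PCA. Otherwise some diagonal entry of $A$ exceeds $\lambda_1/R$. Keeping the diagonal and comparing its maximum with $\|\hat A\|$ therefore solves gap-free PCA. Both algorithms store $O(d+d^2/R)$ numbers.

### 2.2 Deterministic models and analytical tools

A *streaming algorithm* has an $S$-bit state, which it may update by an arbitrary function of the state, the current row and its position. Its output is a function of the final state.

In a *broadcast protocol*, the rows are divided among at most $d^{10}$ players. Each player in turn writes $S$ bits, depending on its own rows and on all earlier messages. The output is a function of all messages. A one-pass streaming algorithm gives a broadcast protocol with the same $S$, since each player can write the current state.

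The lower bounds use at most $d$ real rows. A real block is presented by multiplying it by $d^5$ and rounding, or as the zero block if this overflows. Overflow will have probability at most $e^{-d}$. Otherwise the data matrix changes by at most $d^{-4}$ in the original scale. Our final inequalities have constant-factor slack, so these errors are suppressed.

Four published tools are used. Entropies are in nats.

- **T1: Transport [9].** A law $\nu$ can be coupled with the standard Gaussian law $\gamma$ so that the expected squared distance is at most $2\,\mathrm{KL}(\nu\|\gamma)$.
- **T2: Föllmer drift [10, 11].** Let $(X_t)_{t\le1}$ be a standard Brownian motion and $M$ a finite-valued function of $X_1$. Put $\mathcal G_t=\sigma(M,X_s:s\le t)$ and $u_t=\mathbb E[X_1-X_t\mid\mathcal G_t]/(1-t)$. Then $W_t=X_t-\int_0^tu_s\,ds$ is a $\mathcal G_t$-Brownian motion, hence independent of $M$, and $\mathbb E\int_0^1|u_t|^2dt=2H(M)$.
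- **T3: Gaussian matrices [12, 13].** For a standard Gaussian $k\times d$ matrix $X$ and fixed $O$,
$$\Pr\big(\|XO\|>|O|+(\sqrt k+t)\|O\|\big)\le e^{-t^2/2}.$$
For fixed $n_1\times n_2$ matrices $Z_i$ and independent standard Gaussians $g_i$,
$$\mathbb E\Big\|\sum g_iZ_i\Big\|^2\le C\log(n_1+n_2)\max\Big\{\Big\|\sum Z_iZ_i^T\Big\|,\Big\|\sum Z_i^TZ_i\Big\|\Big\}.$$
- **T4: Lieb's inequality [13].** For fixed symmetric $Z$ and bounded random symmetric $T$, $\ \mathbb E\operatorname{tr}e^{Z+T}\le\operatorname{tr}\exp(Z+\log\mathbb Ee^T)$.

## 3 Memory Bounds for Deterministic Principal Component Analysis

### 3.1 Lower bounds for deterministic algorithms

#### Root of the problem with deterministic summaries

As in the mergeable lower bound of [1], the hard input consists of blocks that share one direction. Here the blocks are also chosen to reproduce a prescribed computation.

Consider a deterministic $p$-pass algorithm for gap-free PCA with $R\le d/41$. Put $N=\lceil40R\rceil$ and $k=\lfloor d/N\rfloor$, and suppose that $pS\le kd/8$. Feed it independent standard Gaussian $k\times d$ blocks $X_1,\dots,X_N$. Let $\pi$ list the states after each block in each pass, so that $H(\pi)\le pNS$. The inputs producing a given $\pi$ form a product set over the blocks.

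Let $y_j$ be a uniformly chosen row of $X_j$. Since the rows are independent, their mutual informations with $\pi$ sum to at most $H(\pi)$. Convexity of relative entropy gives
$$\sum_j\mathbb E\,\mathrm{KL}\big(\mathrm{law}(y_j\mid\pi)\,\|\,\gamma\big)\le pNS/k.$$
Given $\pi$, use T1 to couple each $y_j$ with a standard Gaussian vector $g$. Glue these couplings along a common $g$: draw $\pi$ and $g$ independently, and then draw each $(X_j,y_j)$ from its conditional law given $(\pi,g)$. Each block keeps its law given $\pi$, so the algorithm still produces $\pi$. Moreover,
$$\sum_j\mathbb E|y_j-g|^2\le Nd/4,\qquad\text{so}\qquad\mathbb E\lambda_1\ge\frac1N\mathbb E\Big|\sum_jy_j\Big|^2\ge\frac{Nd}4\ge10Rd.$$
On the other hand, $\mathbb E\,\hat u^TA\hat u=\sum_j\mathbb E|X_j\hat u|^2$ depends only on the laws of the pairs $(X_j,\pi)$. It is unchanged by the gluing, and is at most $5d$ by T3. This contradicts the guarantee of the algorithm. Together with Eqn (1), it proves the first result.

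**Theorem (Gap-Free Deterministic PCA).** *For $2\le R\le d/41$, every deterministic $p$-pass algorithm for gap-free PCA satisfies $pS\ge cd^2/R$. One pass and $O(d^2/R)$ stored numbers suffice.*

This argument says nothing about $\lambda_2$. The corrections $y_j-g$ may align across blocks, and the other rows may acquire common components that depend on $g$. The gapped task requires a more careful coupling.

#### Decoupling a block from its message

Let $X$ be a standard Gaussian $k\times d$ matrix, and let $M$ be a function of $X$ with at most $2^S$ values. Assume $\sqrt d\le k\le cd/\log d$ and $S\le ckd$. We construct a random $k\times d$ matrix $B$ and a deterministic $d\times d$ matrix $F$, with
$$0\preceq F\preceq4kI,\qquad\operatorname{tr}F\le2S,\tag{2}$$
that have three properties.

- **P1: Independence.** $B$ is standard Gaussian and independent of $M$.
- **P2: Alignment.** $\mathbb E\langle X,B\rangle\ge kd/2$.
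- **P3: Weak cross-coupling.** For every $d\times d$ matrix $O$,
$$\mathbb E|XOB^T|^2\le C\Big(k^2\log d\,|O|^2+k(\operatorname{tr}O)^2+\frac Sk\operatorname{tr}(O^TFO)\Big).$$

The last term of P3 is a product of two quantities controlled by $S$. This is the source of the exponent $3/2$.

**Construction.** Realize $X=X_1$ as the endpoint of a matrix Brownian motion, and take $u_t,W_t$ from T2. Define
$$D_t=\int_t^1u_s\,ds,\qquad F=\int_0^1\mathbb E\,D_t^TD_t\,dt,\qquad\Gamma=\int_0^1u_tu_t^T\,dt.$$
The identity $D_t=(X-X_t)-(W_1-W_t)$ gives $F\preceq4kI$. Also $\operatorname{tr}F\le\mathbb E\operatorname{tr}\Gamma\le2S$. This proves Eqn (2).

We next discard the row directions in which the drift is large. Fix a $k^{-1/2}$-net, in operator norm, of the set of orthogonal projectors on $\mathbb R^k$. It can be chosen to consist of at most $(1+2\sqrt k)^{k^2}\le d^{k^2}$ projectors. Projectors at distance less than one have equal rank, so the net contains $0$.

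If $\operatorname{tr}\Gamma>200S$, set $U=0$. This has probability at most $0.01$. Otherwise, take the spectral projector of $\Gamma$ onto eigenvalues at most $2\cdot10^4S/k$, which has rank at least $0.99k$, and let $U$ be a nearest net point. Then
$$\|U\Gamma U\|\le CS/k\quad\text{always},\qquad\mathbb E\operatorname{rank}U\ge0.98k.\tag{3}$$

Let $W'$ be an independent standard Gaussian matrix, and put $B_0=UW_1+(I-U)W'$. If $U$ were replaced by any fixed projector, this matrix would be standard Gaussian and independent of $M$. A union bound over the net shows that $\mathrm{law}(B_0\mid M)$ has density at most $d^{k^2}$ with respect to $\gamma$. Applying T1 conditionally on $M$ gives a matrix $B$ satisfying P1 and
$$B=UX-UD_0+(I-U)W'+(B-B_0),\qquad\mathbb E|B-B_0|^2\le2k^2\log d.\tag{4}$$

**Proof of alignment.** Since $\mathbb E|XX^T-dI|^2=k(k+1)d$, Eqn (3) gives $\mathbb E\langle X,UX\rangle\ge0.98kd-k\sqrt{2kd}$. The term containing $W'$ has mean zero. By Cauchy–Schwarz, the other two terms of Eqn (4) change $\mathbb E\langle X,B\rangle$ by at most $\sqrt{kd}\,(\sqrt{2S}+\sqrt{2k^2\log d})$. The assumptions on $k$ and $S$ now give P2.

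**Proof of weak cross-coupling.** Write $O=O_1+O_2$, where $O_1$ contains the $k$ largest singular values. Then
$$\|O_2\|\le|O|/\sqrt k,\qquad|\operatorname{tr}O_1|\le\sqrt k\,|O|,\qquad O_2O_2^T\preceq OO^T.$$
The matrix $XO_1B^T$ is a diagonal matrix of Frobenius norm at most $|O|$, multiplied on each side by a standard Gaussian $k\times k$ matrix. By Cauchy–Schwarz and T3, its second moment is at most $Ck^2|O|^2$, regardless of the dependence between the two factors.

For $O_2$ we use Eqn (4). Direct Gaussian computations give
$$\mathbb E|XO_2X^T|^2\le k(\operatorname{tr}O_2)^2+2k^2|O|^2,\qquad\mathbb E|XO_2W'^T|^2\le k^2|O|^2.$$
Multiplying by $U$ or $I-U$ cannot increase these norms. By T3, $\|XO_2\|\le3|O|$ except with probability $e^{-k/2}$. Hence
$$\mathbb E|XO_2(B-B_0)^T|^2\le\big(18k^2\log d+d^Ce^{-k/4}\big)|O|^2.$$

It remains to bound $XO_2D_0^TU=\int_0^1XO_2u_t^TU\,dt$. At time $t$, decompose
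$$X=X_t+(W_1-W_t)+D_t.$$
For the first piece,
$$X_tO_2u_t^T=\frac{\mathbb E[X_tO_2(X-X_t)^T\mid\mathcal G_t]}{1-t}.$$
Unconditionally, $X_t$ and $X-X_t$ are independent. Jensen's inequality therefore bounds the second moment by $k^2|O|^2/(1-t)$.

For the second piece, $W_1-W_t$ is independent of $\mathcal G_t$, so
$$\mathbb E|(W_1-W_t)O_2u_t^T|^2=k(1-t)\,\mathbb E|O_2u_t^T|^2\le k^2|O|^2.$$
By Minkowski's inequality, these two pieces together contribute at most $3k|O|$ in $L^2$.

For the third piece, the inequality $|ZZ'|\le|Z|\,\|Z'\|$, applied with $(t,\text{column})$ as the inner index, gives
$$\Big|\int_0^1D_tO_2u_t^TU\,dt\Big|^2\le\|U\Gamma U\|\int_0^1|D_tO_2|^2dt.$$
By Eqn (3), its expectation is at most $C(S/k)\operatorname{tr}(O^TFO)$. This proves P3.

#### Cascade of blocks with shrinking covariance

Fix a deterministic broadcast protocol for gapped PCA, where $R\le cd^{1/3}/\log^2d$. For a large constant $C_0$, set
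$$N=\lceil C_0R\log^2d\rceil,\qquad k=\lfloor d/N\rfloor,\qquad S=kd/\sqrt N,\qquad\tau=800k\sqrt N.$$
Then $N^2\le k$, and the assumptions of the preceding construction hold. Suppose, for contradiction, that every message has at most $S$ bits. The constants $C$ below do not depend on $C_0$.

**Covariance recursion.** The matrices $F$ of different players might concentrate on one subspace. To prevent this, later blocks receive less variance wherever earlier players have concentrated.

Start with $\Sigma_1=I$. Player $j$ receives
$$Y_j=d^{-1/2}X_j\Sigma_j^{1/2},$$
where $X_j$ is a fresh standard Gaussian matrix, and writes $M_j$. Apply the decoupling construction conditionally on $M_{<j}$. It gives $B_j$ and a matrix $F_j$ determined by $M_{<j}$. Set
$$\Sigma_{j+1}=\Sigma_j^{1/2}(I-F_j/\tau)\Sigma_j^{1/2},\qquad\Sigma=\Sigma_{N+1}.$$
By Eqn (2), these matrices are positive definite and decreasing. Telescoping gives
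$$\sum_j\Sigma_j^{1/2}F_j\Sigma_j^{1/2}=\tau(I-\Sigma)\preceq\tau I,\qquad\operatorname{tr}(I-\Sigma)\le\frac{2SN}\tau=\frac d{400}.\tag{5}$$
The matrices $K_j=\Sigma_j^{-1/2}\Sigma_{j+1}^{1/2}$ and $L_j=K_j\cdots K_N=\Sigma_j^{-1/2}\Sigma^{1/2}$ are contractions.

**Planting a common direction.** Let $\pi=(M_1,\dots,M_N)$. Later messages depend on the past only through $M_{\le j}$, so $(X_j,B_j)$ has the same law given $\pi$ as given $M_{\le j}$. In particular, $B_j$ is standard Gaussian given $\pi$.

For each $j$, take an independent standard Gaussian matrix $W''$ and an independent uniform unit vector $\theta\in\mathbb R^k$. Define
$$G=B_jL_j+W''(I-L_j^TL_j)^{1/2},\qquad g=G^T\theta,\qquad v=\Sigma^{1/2}g.\tag{6}$$
Given $\pi$, both $G$ and $g$ are standard Gaussian, whichever $j$ is used.

The *planted input* is obtained by gluing along $g$. Draw $\pi$ and $g$ independently, and then draw $X_1,\dots,X_N$ independently from their conditional laws given $(\pi,g)$. Each block keeps its law given $\pi$, so the protocol almost surely writes $\pi$ on this input.

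Put $H_j=Y_j^TY_j\,\mathbf 1\{\|X_j\|\le3\sqrt d\}$. Then $0\preceq H_j\preceq9I$ and $\operatorname{tr}H_j\le9k$. By T3, $A=\sum_jH_j$ except with probability $Ne^{-d/2}$. For fixed $\pi$, define the functions
$$\Phi(G)=\sum_j\mathbb E[H_j\mid\pi,G],\qquad Q(g)=\sum_j\mathbb E[H_j\mid\pi,g]=\mathbb E[\Phi(G)\mid\pi,g].$$
The goal is to bound $Q(g)$ on $v^\perp$.

**Concentration along the cascade.** We need a variant of the matrix Chernoff argument [13]. Let $T_j$ be adapted $n\times n$ matrices, with $n\le d^2$ and $0\preceq T_j\preceq9I$. Let $\bar T_j$ be their conditional means given the past. Let $\mathcal K_j$ be adapted contractions, and put $\mathcal L_j=\mathcal K_j\cdots\mathcal K_N$. Then, with probability at least $1-1/d$,
$$\sum_j\mathcal L_j^TT_j\mathcal L_j\preceq2\sum_j\mathcal L_j^T\bar T_j\mathcal L_j+36\log d\cdot I.\tag{7}$$

To prove this, set $Z_0=0$ and $Z_j=\mathcal K_j^T\big(Z_{j-1}+(T_j-2\bar T_j)/9\big)\mathcal K_j$. By T4 and the bound $e^x\le1+2x$ on $[0,1]$, adding the increment does not increase the expected trace exponential. Conjugation by a contraction raises the trace exponential by at most $n$, because $\lambda_i(\mathcal K^TZ\mathcal K)\le\max\{\lambda_i(Z),0\}$. Thus $\mathbb E\operatorname{tr}e^{Z_N}\le(N+1)n\le d^3$, and Markov's inequality gives Eqn (7).

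**Accumulated cross-coupling.** Apply Eqn (7) to the following quadratic forms on $d\times d$ matrices:
$$T_j[O]=\frac1k\,\mathbb E\big[\operatorname{tr}(O^TH_jOB_j^TB_j)\mid M_{\le j}\big],\qquad\mathcal K_jO=OK_j^T.$$
Here $\mathcal L_jO=OL_j^T$, and P1 gives $0\le T_j[O]\le9|O|^2$.

Given $M_{<j}$, P3 bounds the form $\bar T_j$ at all matrices simultaneously. It can therefore be evaluated at $OL_j^T$, even though $L_j$ depends on later messages. Observe that
$$\operatorname{tr}(\Sigma_j^{1/2}OL_j^T)=\langle O,\Sigma^{1/2}\rangle\quad\text{for every }j.$$
If this inner product vanishes, P3 and Eqn (5) yield
$$\sum_j\bar T_j[OL_j^T]\le C\Big(\frac{Nk\log d}d+\frac{S\tau}{k^2d}\Big)|O|^2\le C\log d\,|O|^2,\tag{8}$$
since $S\tau/(k^2d)=800$.

Apply Eqn (7) also to the matrices $\mathbb E[H_j\mid M_{\le j}]$, with identity contractions. Their conditional means are at most $(k/d)I$, so $\|\mathbb E[\Phi\mid\pi]\|\le C\log d$ with probability at least $1-1/d$. Finally, Eqn (6) gives
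$$\frac1k\mathbb E\big[\operatorname{tr}(O^T\Phi OG^TG)\mid\pi\big]\le\sum_jT_j[OL_j^T]+\|\mathbb E[\Phi\mid\pi]\|\,|O|^2.$$

Put $J=\Sigma^{1/2}/|\Sigma^{1/2}|$, so that $|J|=1$ and $\|J\|\le2/\sqrt d$. We have shown that, with probability at least $1-2/d$ over $\pi$, the following conditions hold with $\kappa=C\log d$. Expectations in them are conditional on $\pi$.

- **C1.** $0\preceq\Phi\preceq9NI$, $\ \operatorname{tr}\Phi\le9Nk$, and $\|\mathbb E\Phi\|\le\kappa$.
- **C2.** $k^{-1}\mathbb E\operatorname{tr}(O^T\Phi OG^TG)\le\kappa|O|^2$ whenever $\langle O,J\rangle=0$.

#### Reduction from a Gaussian matrix to one direction

Fix a transcript satisfying C1 and C2. Condition C2 controls directions that depend linearly on $g$. We now control all directions, by proving
$$\mathbb E\sup_{w\perp v,\ |w|=1}w^TQ(g)w\le C\kappa\log d.\tag{9}$$

**Suppression of high degrees.** Averaging over a hidden direction damps high-degree components, an effect also exploited by Klartag and Regev [14]. If $h$ belongs to the Hermite space of degree $\ell$ on $\mathbb R^d$, then $\mathbb E_\theta h(G^T\theta)$ belongs to the Hermite space of degree $\ell$ in $G$. For an independent copy $\theta'$, Mehler's formula gives
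$$\mathbb E_G\big(\mathbb E_\theta h(G^T\theta)\big)^2=\mathbb E\langle\theta,\theta'\rangle^\ell\cdot\mathbb Eh^2.$$
The factor is zero for odd $\ell$, equals $1/k$ for $\ell=2$, and is at most $3/k^2$ for $\ell\ge4$. Conditional expectation given $g$ is the adjoint of this averaging map. It therefore preserves degrees and obeys the same bounds.

Write $Q=\mathbb E\Phi+Q_2+Q_{\ge4}$ according to degree. By C1 and $N^2\le k$,
$$\mathbb E|Q_{\ge4}|^2\le\frac3{k^2}\cdot81N^2k\le243,\qquad\mathbb EQ_2^2\preceq\frac1k\mathbb E\Phi^2\preceq9\kappa I.\tag{10}$$
The quadratic part is
$$Q_2(g)=\frac12\sum_{a,b}(g_ag_b-\delta_{ab})\Psi_{ab},\qquad\Psi_{ab}=\mathbb E\big[\Phi\,\big((G^TG)_{ab}/k-\delta_{ab}\big)\big].$$
Each $\Psi_{ab}$ is symmetric, and $\Psi_{ab}=\Psi_{ba}$. By Eqn (10), $\sum_{a,b}\Psi_{ab}^2=2\,\mathbb EQ_2^2\preceq18\kappa I$.

**Removal of the planted component.** Let the block matrix $\Psi=[\Psi_{ab}]$ act on a matrix with columns $O_b$ by $(\Psi O)_a=\sum_b\Psi_{ab}O_b$. Its quadratic form is the form in C2 minus $\operatorname{tr}(O^T(\mathbb E\Phi)O)$. If $\mathcal P$ is the projection onto $J^\perp$, it follows that $\|\mathcal P\Psi\mathcal P\|\le\kappa$.

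The difference $\Psi-\mathcal P\Psi\mathcal P$ has blocks
$$E_{ab}=J_aV_b^T+V_aJ_b^T,\qquad V=\Psi J-\tfrac12\langle J,\Psi J\rangle J.$$
For a unit vector $x$, Cauchy–Schwarz gives $|(\Psi J)^Tx|^2\le\sum_{a,b}|\Psi_{ab}x|^2\le18\kappa$. Since $|\langle J,\Psi J\rangle|\le\sqrt d\,\|\Psi J\|$, we obtain $\|V\|\le2\sqrt{18\kappa}$.

Set $\Omega_{ab}=\Psi_{ab}-E_{ab}-E_{ba}$. These blocks are symmetric, satisfy $\Omega_{ab}=\Omega_{ba}$, and give
$$Q_2=\frac12\sum_{a,b}(g_ag_b-\delta_{ab})\Omega_{ab}+(Jg)(Vg)^T+(Vg)(Jg)^T-JV^T-VJ^T.\tag{11}$$
The two terms containing $Jg$ vanish as quadratic forms on $v^\perp$, because $Jg$ is parallel to $v$. The last two terms have norm at most $C\sqrt\kappa$.

The block matrix $[E_{ba}]$ acts as $O\mapsto JO^TV+VO^TJ$, so its norm is at most $2\|J\|\|V\|$. Summing $Z^TZ$ over $a,b$, for any one of the rank-one terms $Z$ in $E_{ab}+E_{ba}$, gives either $|J|^2VV^T$ or $|V|^2JJ^T$. Both have norm at most $4\|V\|^2$. Consequently,
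$$\|[\Omega_{ab}]\|\le C\kappa,\qquad\Big\|\sum_{a,b}\Omega_{ab}^2\Big\|\le C\kappa.\tag{12}$$

**Bound on the quadratic remainder.** We decouple and iterate the Gaussian series inequality, following Haagerup and Pisier [15]. Let $g'$ be an independent copy of $g$. Jensen's inequality replaces $\delta_{ab}$ by $g'_ag'_b$, and rotating $(g,g')$ by $45^\circ$ gives
$$\mathbb E\Big\|\sum(g_ag_b-\delta_{ab})\Omega_{ab}\Big\|\le2\,\mathbb E\Big\|\sum g_ag'_b\Omega_{ab}\Big\|.$$
Let $\Omega_b$ be the $d^2\times d$ matrix obtained by stacking $\Omega_{1b},\dots,\Omega_{db}$. Applying T3 in $g$ bounds the right side by $C\sqrt{\log d}\;\mathbb E\|\sum_bg'_b\Omega_b\|$. Now
$$\sum_b\Omega_b^T\Omega_b=\sum_{a,b}\Omega_{ab}^2,\qquad\Big\|\sum_b\Omega_b\Omega_b^T\Big\|=\|[\Omega_{ab}]\|^2.$$
A second application of T3, with Eqn (12), gives the bound $C\kappa\log d$. Together with C1 and Eqns (10) and (11), this proves Eqn (9).

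#### Overall lower bound

**The second eigenvalue is small.** Given $(\pi,g)$, the matrices $H_j$ of the planted input are independent, and their means sum to $Q(g)$. Apply Eqn (7) to their compressions to $v^\perp$, and Markov's inequality to Eqn (9). With probability at least $0.999-o(1)$,
$$w^TAw\le\Lambda:=C\log^2d\qquad\text{for every unit }w\perp v.\tag{13}$$

**The first eigenvalue is large.** Work in the coupling of Eqn (6) for a fixed $j$, and let $b=B_j^T\theta$. Since $\operatorname{tr}L_j\ge\operatorname{tr}\Sigma^{1/2}\ge\operatorname{tr}\Sigma$, Eqn (5) gives
$$\mathbb E|g-b|^2=2\,\mathbb E(d-\operatorname{tr}L_j)\le d/200.$$
It also bounds each of $\mathbb E|\Sigma^{1/2}g-g|^2$ and $\mathbb E|\Sigma_j^{1/2}g-g|^2$ by $d/400$. Thus $\Sigma_j^{1/2}v$ is within $\sqrt d/5$ of $b$ in $L^2$. By P2,
$$\sqrt d\;\mathbb E\langle\theta,Y_jv\rangle=\mathbb E\langle X_j^T\theta,\Sigma_j^{1/2}v\rangle\ge\frac d2-\frac d5.$$
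Hence $\mathbb E|Y_jv|^2\ge0.09d$.

The events $|v|^2>2d$ and $\|X_j\|>3\sqrt d$ have exponentially small probability. The variable $\mathbf 1\{|v|^2\le2d\}\sum_jv^TH_jv$ therefore has mean at least $0.08Nd$. It never exceeds $18Nd$, so it is at least $0.04Nd$ with probability at least $1/450$. On that event,
$$\lambda_1\ge N/50.\tag{14}$$

**The output misses the planted direction.** The output $\hat u$ is determined by $\pi$, whereas $v\sim\mathcal N(0,\Sigma)$ given $\pi$. With probability $1-o(1)$, we have $|v|^2\ge d/2$ and $\langle\hat u,v\rangle^2\le\sqrt d$.

Some input satisfies these two bounds together with Eqns (13) and (14). Choose $C_0$ so that $N/50\ge10R\Lambda$. Eqn (13) gives $\lambda_2\le\Lambda$, so this input satisfies the promise. Since $\lambda_1v_1v_1^T\preceq A$, the component of $v_1$ orthogonal to $v$ has squared norm at most $\Lambda/\lambda_1\le1/20$. Therefore
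$$|\langle\hat u,v_1\rangle|\le\sq2^{\,}d^{-1/4}+20^{-1/2}<1/2,$$
where $\sq2$ stands for $2^{1/2}$, and the protocol fails. Its messages must thus exceed $kd/\sqrt N$ bits, which proves the main result.

**Theorem (Deterministic PCA Needs a Polynomial Spectral Ratio).** *Let $2\le R\le cd^{1/3}/\log^2d$. Every deterministic broadcast protocol for gapped PCA, and hence every deterministic one-pass streaming algorithm for it, satisfies*
$$S\ge\frac{c\,d^2}{R^{3/2}\log^3d}.$$
*In particular, for fixed $0<\varepsilon\le1/2$, memory $d^{2-\varepsilon}$ requires $R=\Omega(d^{2\varepsilon/3}/\log^2d)$.*

### 3.2 A matching deterministic broadcast protocol

The protocol first finds a vector weakly correlated with $v_1$, using compressed rows. Later players then apply one power iteration to that vector.

We may assume $R\le d$, by weakening the promise. Put
$$\ell=\lceil\log_2(32d)\rceil,\qquad\delta=\frac1{32\ell},\qquad m=\big\lfloor c\sqrt R/\ell^{5/2}\big\rfloor,$$
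and let $s$ be the least power of two with $s\ge6d/R$.

If $m<3$, each player writes its leading $\lceil8(1+d/R)\rceil$ eigenpairs. The total covariance error is at most $\lambda_1/8$, and the cost is within the bound stated below. Assume from now on that $m\ge3$.

#### Sketches that rarely miss a direction

Choose a prime $P$ between $Cm/\delta^2$ and $2Cm/\delta^2$. Draw $P$ uniform unit vectors $a_i\in\mathbb R^m$, indexed by $\mathbb F_P$. For a unit vector $x$, the slab $|\langle a,x\rangle|\le\delta/(4\sqrt m)$ has probability at most $\delta/4$. Slabs have VC dimension $O(m)$, so their empirical measures have expected uniform error $O(\sqrt{m/P})$ [16]. We can therefore fix the $a_i$ so that every such slab contains at most $\delta P/2$ of them.

Every set $\mathcal I$ of more than $\delta P$ indices then satisfies
$$\sum_{i\in\mathcal I}a_ia_i^T\succeq|\mathcal I|\,\beta I,\qquad\beta=\frac{\delta^2}{32m}.$$
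Let $t=\lceil d/m\rceil$, pad vectors with zeros, and put $\Pi_i=a_i^T\otimes I_t$. Then $\|\Pi_i\|\le1$. Call $i$ *bad* if $|\Pi_iv_1|^2<\beta$, and *good* otherwise. The displayed inequality shows that at most $\delta P$ indices are bad, whatever $v_1$ is.

#### Messages and decoding

Player $j$ writes its covariance as $A_j=\sum_ay_{ja}y_{ja}^T$, with orthogonal vectors of nonincreasing norm and zeros appended as needed. For $r=1,2,4,\dots,s$, let $Y_{jr}$ have rows $y_{ja}$ for $r\le a<2r$. Give this group the weight
$$w_{jr}=|y_{jr}|^2\le\operatorname{tr}A_j/r.$$

**Choice of sketches.** Put $q=s/r$. If $q\ge P$, the group uses every index. Otherwise it uses the indices $\{\alpha+\alpha'x:0\le x<q\}$ for one pair $(\alpha,\alpha')\in\mathbb F_P^2$. The player picks a pair with the least total weight from earlier players at level $r$, breaking ties by a fixed rule. It writes $y_{j1}$, the weights, and $Y_{jr}\Pi_i^T$ for every index used.

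**Probes.** For each $(r,i)$, stack the corresponding sketches written so far. Consider every power of two $h\in[1/d,d^{40}]$. When a stack first has squared operator norm at least $h$, take its top unit right singular vector $z$ and define $z_h=\Pi_i^Tz$. Every later player also writes $A_jz_h$.

**Output.** Let $A^{(h)}$ be the sum of the covariances of those later players. The candidates are the vectors $y_{j1}$ and
$$y_h=\frac{A^{(h)}z_h}{(z_h^TA^{(h)}z_h)^{1/2}},$$
omitting $h$ if $z_h^TA^{(h)}z_h<1/d$. The output is the longest candidate, normalized.

#### Correctness and message length

Measure squared lengths in units of $\lambda_1/R$. Then $\lambda_1=R$, $\lambda_2\le1$ and $\operatorname{tr}A\le2d$. Every candidate satisfies $yy^T\preceq A$, so its component orthogonal to $v_1$ has norm at most one. It suffices to find a candidate with $|y|^2\ge100$. We may thus assume that $\|A_j\|<100$ for all $j$.

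**A probe is found early.** Let $j_0$ be the first index with $\sum_{j\le j_0}v_1^TA_jv_1\ge R/3$. This sum is at most $R/2$. The rows with $a\ge2s$ contribute at most $\operatorname{tr}A/(2s)\le R/6$. Hence some level $r$ has
$$\sum_{j\le j_0}|Y_{jr}v_1|^2\ge\frac R{6\ell}.$$

Suppose $q=s/r<P$. For a uniform pair, the $q$ indices are pairwise independent. By Chebyshev's inequality, at most a $4\delta/q$ fraction of pairs give only bad indices. The total weight at level $r$ is at most $2d/r\le Rq/3$, so the greedy rule puts weight at most $Rq/(3P^2)+100$ on each pair. The groups using only bad indices have total weight at most
$$\frac{4\delta R}3+400\delta P^2\le\frac R{12\ell}.$$
If $q\ge P$, there are no such groups.

Since $|Y_{jr}v_1|^2\le w_{jr}$, there is a good index $i$ whose groups up to $j_0$, stacked as $Y$, satisfy $|Yv_1|^2\ge R/(12\ell P)$. Also $\|Y(I-v_1v_1^T)\|\le1$. By the choice of $m$,
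$$\|Y\Pi_i^T\|\ge\Big(\frac{R\beta}{12\ell P}\Big)^{1/2}-1\ge15.$$
The threshold $h$ lying in $[100,200)$ in the present units is therefore reached by player $j_0$.

**The probe gives a long candidate.** We have $|z_h|\le1$ and $z_h^TAz_h\ge100$, so $R\langle z_h,v_1\rangle^2\ge99$. Write $A^{(h)}=Z^TZ$, where $|Zv_1|^2\ge R/2$. Then
$$Zz_h=\langle z_h,v_1\rangle Zv_1+\xi,\qquad|\xi|\le1,$$
and the first term has norm at least $7$. It follows that
$$|\langle y_h,v_1\rangle|=\frac{|\langle Zz_h,Zv_1\rangle|}{|Zz_h|}\ge\frac34|Zv_1|.$$
Thus $|y_h|^2\ge R/4\ge100$, as required.

**Message length.** A player writes $O(\ell st+d\log d)$ numbers, each of magnitude $d^{O(1)}$. Round them to multiples of $d^{-C}$, and compute assignments and probes from the rounded messages. There are polynomially many players, and all denominators used are at least $d^{-1/2}$. For large $C$, the errors are smaller than the slack in the inequalities above. Each number therefore needs $O(\log d)$ bits.

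**Theorem (Optimal Deterministic Broadcast PCA).** *For every $R\ge2$, gapped PCA has a deterministic broadcast protocol with*
$$S=O\Big(d\log^2d+\frac{d^2\log^5d}{R^{3/2}}\Big).$$
*For $R\le cd^{1/3}/\log^2d$, the optimal message length is therefore $d^2/R^{3/2}$, up to logarithmic factors.*

## 4 Conclusion

This paper answers the question of Price and Xun for deterministic algorithms: nearly linear memory requires a polynomial spectral ratio. At $R=C\log^2d$, randomized algorithms need only $O(d\log^2d)$ bits, whereas deterministic algorithms need $\Omega(d^2/\log^6d)$.

Three results are proved. First, Frequent Directions has optimal memory, up to word length, for deterministic gap-free PCA. Second, under the spectral promise, deterministic one-pass algorithms need $d^2/R^{3/2}$ bits up to logarithms. Third, that bound is the optimal message length in the broadcast model, where it improves on Frequent Directions by a factor of about $\sqrt R$.

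Two quantitative questions are not resolved here. For gapped PCA in the streaming model, the optimal memory lies between $d^2/R^{3/2}$ and $d^2/R$. The broadcast protocol shows that a polynomially stronger lower bound must use a feature absent from that model, such as the loss of earlier states. The gapped lower bound is also limited to $R$ of order at most $d^{1/3}/\log^2d$, because of Eqn (10), while the protocol reaches nearly linear message length at $R\approx d^{2/3}$.
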